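# Sharp spectral allocation for a finite budget of Fourier features

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Jiang expressed each eigenvalue of a Fourier-feature neural tangent kernel (NTK) as an infinite mixture of lattice-walk probabilities. We evaluate this mixture and determine how evenly a dictionary can spread it. Let $\tau$ be the time at which simple random walk on $\mathbb Z^M$ reaches entropy $\log n$, and let $R_\tau$ be the sum of the kernel's power-series coefficients beyond order $\tau$. For power-law coefficient tails, the largest $n$th eigenvalue obtainable with $M$ frequencies has order $R_\tau/n$. The upper bound holds for all real frequencies and all input distributions. Integer dictionaries attain it at every mode of a $d$-dimensional band or grid, for every $M\ge d+1$. On grids the leading constant is exactly one whenever $M\to\infty$ and $M=n^{o(1)}$. In that regime we also give a closed form for the spectrum of a Gaussian random dictionary at almost every mode. The results cover rectified linear unit (ReLU) networks of every depth and determine their optimal training time in the kernel regime.

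**Keywords:** Fourier features, Neural tangent kernels, Spectral bias, Entropic time, Dictionary design

## 1 Introduction

In the kernel regime, a coordinate network with Fourier features learns each frequency at a rate given by an NTK eigenvalue [2, 3]. Consider an integer dictionary $B=(\omega_1,\dots,\omega_M)$ and a kernel profile $\Psi(u)=\sum_\ell a_\ell u^\ell$. The allocation theorem of Zhang and Jiang [1, Theorem 1] states that

$$\lambda_m(B)=\sum_{\ell\ge0}a_\ell\,\mu_B^{*\ell}(m),\qquad \sum_m\lambda_m(B)=\Psi(1),\tag{1}$$

where $\mu_B$ is uniform on the $2M$ signed entries. This identity leaves a counting problem at every order, and [1] optimizes it by numerical search.

How large is $\lambda_m$ for a typical dictionary, and how large can it be made at $n$ modes simultaneously? Conservation of mass gives the ceiling $\Psi(1)/n$. For ReLU and fixed $M$, the truncation bound of [1] lowers this to $O(n^{-1-1/(2M)})$. We show that the true order is $n^{-1-1/M}$, and we find the dependence on $M$. For example, for the two-layer ReLU NTK on a grid of $n$ points,

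$$\max_B\lambda_{\min}=(1+o(1))\,\frac{2\sqrt e}{\pi\sqrt M}\;n^{-1-1/M}\qquad(M\to\infty,\ M=o(\log n)).$$

The reason is a threshold in the order $\ell$. Below a critical order $\tau$, the walk concentrates on $o(n)$ modes for every dictionary. Just above $\tau$, a suitable dictionary gives every mode its full share.

Three theorems make this precise. Theorem 1 extends (1) to real frequencies and arbitrary inputs and gives the sharp ceiling. Theorem 2 replaces the series by a closed form for random and for designed dictionaries. Theorem 3 shows that the ceiling is attained.

## 2 Related work

### 2.1 Fourier features and power-series kernels

Tancik et al. [2] analyzed the composed kernel and advocated Gaussian frequencies. Yüce et al. [4] described the harmonics that such networks generate. Power series and endpoint expansions of NTKs appear in [5, 6]. The closest work is [1], which also derives the tail $\sigma_B/(\pi^2m^2)$, up to arithmetic factors, for a fixed one-dimensional dictionary and two ReLU layers. Here $\sigma_B$ is the root-mean-square frequency.

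### 2.2 Subordinated walks and the entropic time

After normalization, (1) is the step law of a subordinated random walk. The asymptotics and two-sided bounds in [7, 8] fix the underlying walk, so they do not address optimization over it.

The threshold $\tau$ is the entropic time from the theory of random Cayley graphs. Following Hough [9], Hermon and Olesker-Taylor [10] proved total-variation cutoff at this time for a large class of finite abelian groups. See [11] for general cutoff criteria. We take from [10] the lift to $\mathbb Z^M$, the concentration of information, and the truncated second-moment method with its greatest-common-divisor estimate.

Total variation does not control a smallest eigenvalue, which requires a lower bound at every point. Theorem B of [10] gives such a bound in continuous time. For groups of order $n$ and bounded rank, it requires $M\gg(\log n)^{2/3}$. Our Proposition 4 uses designed generators. It allows $M$ to grow arbitrarily slowly, holds on the infinite lattice, and applies to orders of either parity.

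### 2.3 Coverings and linear hashing

Adding a random generator squares the uncovered fraction of a group, an idea used by Rogers [12] for lattice coverings. Jaber, Kumar and Zuckerman [13] apply the same principle to an exponential potential, and Lemma 10(a) is a form of their argument. Lund [14] gives recent results on two-sided hashing and smooth coverings. The additional difficulty here is that no frequency can be set aside for this purpose. When $M\ll\sqrt{\log n}$, losing a single frequency multiplies $\tau$ by an unbounded factor. In that range, every auxiliary frequency in our construction also serves as a digit.

## 3 Sharp allocation and optimal dictionaries

### 3.1 Dictionary, profile, and entropic order

A dictionary is a list of $M$ vectors in $\mathbb R^d$, viewed as a $d\times M$ matrix $B$. As in [1], repetitions are allowed. An *integer dictionary* consists of nonzero vectors in $\mathbb Z^d$. For a probability measure $\rho$, let $T_{B,\rho}$ be the integral operator on $L^2(\rho)$ with kernel

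$$K_B(\theta,\theta')=\Psi\Big(\frac1M\sum_{j=1}^M\cos\omega_j^{\mathsf T}(\theta-\theta')\Big).$$

Its eigenvalues, padded with zeros, are $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$. For integer $B$ and uniform measure on the torus, they are the numbers (1). On the uniform $N^d$ grid, they are $\lambda_m^{[N]}=\sum_{z\in\mathbb Z^d}\lambda_{m+Nz}$ [1, Theorem 2].

**Assumption 1 (Power-law profile).** The $a_\ell$ are nonnegative and summable, and $R_x:=\sum_{\ell>x}a_\ell\sim c_\Psi x^{-\alpha}$ as $x\to\infty$, for some $c_\Psi,\alpha>0$.

We assume this throughout. Section 4 verifies it for ReLU.

**Definition 1 (Entropic order).** Let $\eta_s$ be the law of the difference of two independent Poisson variables of mean $s/2$, and let $h(s)$ be its entropy. For real $n\ge2$, define $\tau=\tau(M,n)$ by

$$M\,h(\tau/M)=\log n .$$

The estimates in Appendix A.1 give, with absolute constants,

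$$\tau\asymp\begin{cases}M\,n^{2/M},&M\le\log n,\\[2pt] \log n\,/\log(eM/\log n),&M\ge\log n.\end{cases}\tag{2}$$

They also give $\tau\sim Mn^{2/M}/(2\pi e)$ when $M=o(\log n)$. Our leading constants concern the regime

$$M\to\infty,\qquad\log M=o(\log n).\tag{G}$$

Let $S_\ell$ be simple random walk on $\mathbb Z^M$, with law $P_\ell$, and put $\nu=\sum_\ell a_\ell P_\ell$. Then $\mu_B^{*\ell}$ is the law of $BS_\ell$. We write $|\cdot|$ for the Euclidean norm and $\phi_u$ for the $\mathcal N(0,uI_d)$ density.

### 3.2 A ceiling for all frequencies and inputs

**Theorem 1 (Allocation ceiling).** *For every real dictionary and every $\rho$,*

$$T_{B,\rho}=\sum_{k\in\mathbb Z^M}\nu(k)\,\varphi_{Bk}\otimes\overline{\varphi_{Bk}},\qquad\varphi_\omega(\theta)=e^{i\omega^{\mathsf T}\theta},\tag{3}$$

*with convergence in trace norm. For all $M\ge1$ and $n\ge2$,*

$$\boxed{\lambda_{(n)}\le C\,R_\tau/n,}\tag{4}$$

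*where $C$ depends only on $\Psi$. Under (G), one may take $C=1+o(1)$, uniformly in $d$, $B$ and $\rho$.*

*Proof:* Appendix A.3.

On the torus, collecting the terms of (3) with $Bk=m$ recovers (1). The bound (4) also covers nonperiodic domains and nonuniform samples.

### 3.3 The spectrum in closed form

From now on $d$ is fixed, $n=N^d$, and $\tau=\tau(M,n)$. Define a radially decreasing probability density and a model spectrum by

$$\Phi(x)=\alpha\int_1^\infty u^{-1-\alpha}\phi_u(x)\,du,\qquad\bar\lambda_m=\frac{R_\tau}{n}\,\Phi(m/N).$$

**Theorem 2 (Closed-form allocation).** *Under (G), there are sets $F\subset\mathbb Z^M$ with $|F|=o(n)$ for which the following hold.*

*(a) Let $\sigma=N/\sqrt\tau$. Obtain the $\omega_j$ by rounding independent $\mathcal N(0,\sigma^2I_d)$ vectors to $\mathbb Z^d$. Then, in probability,*

$$\sum_{m\notin BF}|\lambda_m(B)-\bar\lambda_m|=o(R_\tau).\tag{5}$$

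*(b) There are integer dictionaries that satisfy (5) and, for each fixed $K$, satisfy $\lambda_m(B)\ge(1-o(1))\bar\lambda_m$ uniformly over all $|m|\le KN$.*

*Proof:* Appendix C.1.

By (5), $\lambda_m=(1+o(1))\bar\lambda_m$ for all but $o(n)$ of the modes $|m|\le KN$. Some exceptions are unavoidable when $a_1>0$, since each base frequency receives at least $a_1/(2M)$.

### 3.4 Attaining the ceiling

Taking suprema over integer dictionaries of size $M$, set

$$\Lambda_{\rm band}=\sup_B\min_{|m|\le N}\lambda_m(B),\qquad\Lambda_{\rm grid}=\sup_B\min_m\lambda^{[N]}_m(B).$$

**Theorem 3 (Optimal allocation).**

*(a) For all $M\ge d+1$ and $N\ge2$, with constants depending only on $d$ and $\Psi$,*

$$\Lambda_{\rm band}\asymp\Lambda_{\rm grid}\asymp R_\tau/n.$$

*(b) Under (G), $\Lambda_{\rm grid}\sim R_\tau/n$.*

*(c) If $M\to\infty$ and $M=o(\log n)$, then $\Lambda_{\rm band}\sim\gamma R_\tau/n$, where $\gamma=\max_{y>0}y^d\Phi(ye_1)$.*

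*Proof:* Appendix C.2.

The condition $M\ge d+1$ cannot be dropped. A smaller dictionary that generates $\mathbb Z^d$ is a basis, and the two-layer ReLU spectrum then has zeros in every large band [1, Theorem 4].

The main ingredient of the lower bounds does not involve $\Psi$.

**Proposition 4 (Pointwise spreading).** *Suppose that*

$$M\wedge t\to\infty,\qquad d\log N\le Mh(t/M),\qquad\log t\cdot\log(M\wedge t)=o(\log N).$$

*Fix $\varepsilon\in(0,1)$. There are integer dictionaries of size $M$ such that, for each fixed $K$,*

$$\mu_B^{*\ell}(m)\ge(1-o(1))\,N^{-d}\phi_{\ell/t}(m/N)$$

*uniformly for $(1+\varepsilon)t\le\ell\le Kt$ and $|m|\le KN$.*

*Proof idea.* Random frequencies make the walk nearly uniform at most residues modulo a large prime. A few further frequencies repair the remaining residues. A short geometric progression then transfers the bound to $\mathbb Z^d$. *Proof:* Appendix B.

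## 4 ReLU networks of any depth

Put $\kappa_0(u)=1-\pi^{-1}\arccos u$ and $\kappa_1(u)=u\kappa_0(u)+\pi^{-1}\sqrt{1-u^2}$. The bias-free ReLU NTK with $L$ hidden layers has profile $\Theta_L$ [3, 6], where $G_0=\Theta_0=u$ and

$$G_j=\kappa_1(G_{j-1}),\qquad\Theta_j=G_j+\Theta_{j-1}\kappa_0(G_{j-1}).$$

The network of [1] is the case $L=1$.

**Corollary 5 (ReLU allocation).** *For fixed $L\ge1$, Assumption 1 holds with $\alpha=1/2$ and $c_\Psi=L(L+1)/(\sqrt2\,\pi^{3/2})$. If $M\to\infty$ and $M=o(\log n)$, then*

$$\Lambda_{\rm grid}\sim\frac{L(L+1)\sqrt e}{\pi\sqrt M}\,n^{-1-1/M}.$$

*For $d=1$ and $m\ne0$, the model spectrum of Theorem 2 is*

$$\bar\lambda_m\sim\frac{L(L+1)}2\,\frac{\sigma}{\pi^2m^2}\Big(1-e^{-m^2/(2\tau\sigma^2)}\Big).\tag{6}$$

*Proof:* Appendix C.3.

For $L=1$, the prefactor in (6) is the tail of [1, Theorem 5]. The last factor shows where that tail begins. The transition occurs at $|m|\asymp\sigma\sqrt\tau$, far beyond the bandwidth $\sigma$ of the dictionary. Below this scale the model spectrum levels off.

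## 5 Learning and dictionary design

Kernel gradient flow for time $\mathsf t$ multiplies the residual by $e^{-\mathsf tT_{B,\rho}}$. On the grid, let $\mathcal T_\delta(B)$ be the time needed to shrink every initial residual by a factor $\delta\in(0,1)$. Let $E_{\mathsf t}(B)=n^{-1}\sum_{j\le n}e^{-2\mathsf t\lambda_{(j)}}$, the flat-spectrum grid version of the design objective in [1].

**Corollary 6 (Optimal training time).** *Take infima over real dictionaries of size $M\ge d+1$. Then*

$$\inf_B\mathcal T_\delta(B)\asymp n\log(1/\delta)/R_\tau .$$

*Under (G), the ratio of the two sides tends to one, and $\inf_BE_{\mathsf t}(B)=e^{-2\mathsf tR_\tau/n}+o(1)$ uniformly in $\mathsf t\ge0$. Integer dictionaries attain these asymptotics.*

*Proof:* Appendix C.3.

For ReLU and fixed $\delta$, the optimal time has order $n\sqrt{1+\tau}$. By (2), it is $n^{1+o(1)}$ exactly when $M\to\infty$. It is $O(n\sqrt{\log n})$ exactly when $M\gtrsim\log n$, and $O(n)$ exactly when $\log M\gtrsim\log n$.

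## 6 Discussion and conclusion

Of the total mass $\Psi(1)$ in (1), only the part beyond the entropic order can be spread over $n$ modes. Under (G), asymptotically all of that part can be spread evenly over a grid.

The results concern infinite width and fixed frequencies. The designed dictionaries come from an existence argument, and we make no claim about the cost of finding them. For bounded $M$ and for $\log M\gtrsim\log n$, we determine the order but not the leading constant. The same is true of $\Lambda_{\rm band}$ when $M\gtrsim\log n$.

## Appendix A Entropy estimates and the allocation ceiling

Throughout the appendices, $c$ and $C$ may depend on $\Psi$ and on parameters declared fixed. In Appendix A they do not depend on $d$.

### A.1 One coordinate

The law $\eta_s(k)=e^{-s}I_{|k|}(s)$, with $I_k$ the modified Bessel function, is symmetric and decreasing in $|k|$. Translating it therefore cannot increase the mass of a centered interval. Since $\eta_{s+s'}=\eta_s*\eta_{s'}$, the absolute value of an $\eta_s$ variable is stochastically increasing in $s$. The same convolution identity shows that $h$ is strictly increasing.

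Let $v(s)$ be the variance of $-\log\eta_s$ under $\eta_s$. The Bessel series gives

$$e^{-s}(s/2)^{|k|}/|k|!\le\eta_s(k)\le(s/2)^{|k|}/|k|!.$$

Hence $h$ and $v$ are continuous, and

$$h(s)\sim s\log(1/s),\qquad v(s)\sim s\log^2(1/s)\qquad(s\to0).$$

For $s\ge1$, exponential tilting by $s^{-1/2}$ gives $\eta_s(k)\le Cs^{-1/2}e^{-|k|/\sqrt s}$. The local central limit theorem and dominated convergence then yield

$$h(s)=\tfrac12\log(2\pi es)+o(1),\qquad v(s)\to\tfrac12\qquad(s\to\infty).$$

These limits imply (2) and $e^{h(s)}\asymp\sqrt{1+s}$. Write $s=t/M$ and $\Delta=M(h(s)\wedge1)$. For fixed $\vartheta>1$ and all $M,t$, the limits and continuity give

$$M\big(h(\vartheta s)-h(s)\big)\asymp\Delta,\qquad\Delta\ge c(M\wedge t),\qquad\frac{Mv(s)}{\Delta^2}\le\frac C{M\wedge t}.\tag{7}$$

Multiplying $t$ by a constant changes $\Delta$ by a bounded factor.

At $t=\tau$ we have $\Delta=M\wedge\log n\ge\log2$. By (7), changing $n$ by a bounded factor changes $\tau$ by a bounded factor, and by a factor $1+o(1)$ under (G).

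For fixed $t$ and $M\to\infty$, we have $Mh(t/M)\sim t\log M$. Thus (G) is equivalent to $M\wedge\tau\to\infty$. In that case

$$\log\tau\cdot\log(M\wedge\tau)=o(\log n),\tag{8}$$

because $\log n\ge c\tau$ if $\tau\le M$, and $\log n\ge cM\log(2+\tau/M)$ otherwise.

### A.2 Walks of a fixed length

**Lemma 7.** *Let $M\ge2$, $\ell\ge1$ and $s=\ell/M$.*

*(a) The joint law of any set of at most $2M/3$ coordinates of $S_\ell$ is bounded by an absolute constant times the corresponding product of copies of $\eta_s$.*

*(b) $P_\ell(k)\le C\sqrt{M\wedge\ell}\;e^{-h(s)}\prod_{j\ge2}\eta_s(k_j)$.*

*Proof.* The numbers of steps in the $2M$ directions are independent Poisson variables of mean $s/2$, conditioned to have total $\ell$. The conditioning event has probability at least $c/\sqrt\ell$.

In (a), the counts of the remaining coordinates have a Poisson total of mean at least $\ell/3$. That total takes any given value with probability at most $C/\sqrt\ell$.

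In (b), fix the counts for $j\ge2$. The values $\ell$ and $k_1$ then determine both counts of the first coordinate, and these occur with probability at most $C/(1+s)$. Finally, $\ell/(1+s)\le M\wedge\ell$. ∎

**Lemma 8.** *Let $M\wedge t\to\infty$ and $s=t/M$, and fix $\varepsilon\in(0,1)$.*

*(a) There is a set $F_\varepsilon$ with $|F_\varepsilon|\le e^{Mh(s)-c\Delta}$ and $\max_{\ell\le(1-\varepsilon)t}P_\ell(F_\varepsilon^c)\to0$.*

*(b) If $(1+\varepsilon)t\le\ell=O(t)$, there is a measure $\tilde P\le P_\ell$ of mass $1-o(1)$ with $\max\tilde P\le e^{-Mh(s)-c\Delta}$.*

*Proof.* (a) Put $s_1=(1-\varepsilon)s$. By (7), choose $c$ with $Mh(s)-Mh(s_1)\ge2c\Delta$. Define

$$F_\varepsilon=\Big\{k:-\sum_j\log\eta_{s_1}(k_j)\le Mh(s_1)+c\Delta\Big\}.$$

The size bound holds because $\eta_{s_1}^{\otimes M}$ has mass one. The set contains $0$.

If $S_\ell\notin F_\varepsilon$, then on one half $I$ of the coordinates the sum exceeds $|I|h(s_1)+c\Delta/2$. This event is increasing in each $|k_j|$. By Lemma 7(a), stochastic monotonicity and Chebyshev's inequality, it has probability at most $CMv(s_1)/\Delta^2\to0$.

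(b) Put $s_2=\ell/M$, and choose $c$ with $Mh(s_2)\ge Mh(s)+3c\Delta$. Apply Lemma 7(a) and Chebyshev's inequality to the two halves of $\{2,\dots,M\}$. With probability $1-o(1)$,

$$-\sum_{j\ge2}\log\eta_{s_2}(S_{\ell,j})\ge(M-1)h(s_2)-c\Delta.$$

Restrict $P_\ell$ to this event and use Lemma 7(b). Its prefactor is $O(\sqrt\Delta)$, which is eventually at most $e^{c\Delta}$. ∎

**Lemma 9.** *There is an absolute $c_0>0$ such that, for all $M$ and $t>0$, the ball $F_0=\{k\in\mathbb Z^M:|k|^2\le c_0t\}$ satisfies*

$$|F_0|\le e^{Mh(t/(2M))},\qquad\sum_{\ell\le x}a_\ell P_\ell(F_0^c)\le Cx\,t^{-1-\alpha}\quad(x>0).$$

*Proof.* Let $s=t/M$. Points of $F_0$ have $\|k\|_1\le Mu$, where $u=\min(c_0s,\sqrt{c_0s})$. Summing $z^{\|k\|_1-Mu}$ over $\mathbb Z^M$ with $z=u/(1+u)$ gives

$$M^{-1}\log|F_0|\le u\log(1+1/u)+\log(1+2u).$$

The right side increases with $u$. It is asymptotic to $u\log(1/u)$ at zero and equals $\log u+O(1)$ at infinity. For small $c_0$, it is therefore at most $h(s/2)$ for $s$ outside a compact subset of $(0,\infty)$. Decreasing $c_0$ handles that subset.

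Conditional on the coordinates used by the steps, Khintchine's inequality gives $\mathbb E|S_\ell|^{2+2\alpha}\le C\ell^{1+\alpha}$. Thus $P_\ell(F_0^c)\le C(\ell/t)^{1+\alpha}$. Dyadic summation gives $\sum_{\ell\le x}\ell^{1+\alpha}a_\ell\le Cx$. ∎

### A.3 Proof of Theorem 1

The $\ell$th power of the average cosine equals $\sum_kP_\ell(k)e^{i(Bk)^{\mathsf T}(\theta-\theta')}$. Each rank-one operator in (3) has trace norm one, and $\nu$ is summable. This proves (3).

The terms with $k$ in a finite set $F$ form an operator of rank at most $|F|$. The other terms form a positive operator of trace $\nu(F^c)$. For $|F|<n$, Weyl's inequality gives

$$(n-|F|)\lambda_{(n)}\le\sum_{j>|F|}\lambda_{(j)}\le\nu(F^c).\tag{9}$$

Take $t=\tau$ and $F=F_0$. Lemma 9 and (7) give $|F_0|\le ne^{-c\Delta}\le(1-c')n$. They also give $\nu(F_0^c)\le CR_\tau$ when $\tau\ge1$. When $\tau<1$, the same bound holds because $0\in F_0$. This proves (4).

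Under (G), take $F=F_0\cup F_\varepsilon$ with $\varepsilon<1/2$, so that $|F|=o(n)$. Split $\sum_{\ell\le\tau}a_\ell P_\ell(F^c)$ into three ranges.

- Orders up to $\varepsilon\tau$ contribute at most $C\varepsilon R_\tau$, by Lemma 9.
- Orders in $(\varepsilon\tau,(1-\varepsilon)\tau]$ contribute $o(R_\tau)$, by Lemma 8(a).
- The remaining orders contribute at most $R_{(1-\varepsilon)\tau}-R_\tau\le(C\varepsilon+o(1))R_\tau$.

Here $C$ is independent of $\varepsilon$. Letting $\varepsilon\to0$ slowly produces sets $F$ with

$$|F|=o(n),\qquad\sum_{\ell\le\tau}a_\ell P_\ell(F^c)=o(R_\tau).\tag{10}$$

Hence $\nu(F^c)\le(1+o(1))R_\tau$, and (9) completes the proof. ∎

## Appendix B Construction of the dictionaries

### B.1 Two smoothing lemmas

On a finite abelian group, let $\langle\cdot\rangle$ denote the uniform average. Densities and convolutions are taken with respect to this average. For $f\ge0$ and $\beta>0$, set

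$$\mathcal M_\beta(f)=-\beta^{-1}\log\langle e^{-\beta f}\rangle.$$

This quantity is translation invariant. Since $e^{-f}\le e^{-1}+|f-1|$, we have $\mathcal M_1(f)\ge1-e\langle|f-1|\rangle$.

**Lemma 10.** *(a) For each $j\ge1$, there are $g_1,\dots,g_j$ with $\mathcal M_{j\beta}\big(j^{-1}\sum_if(\cdot-g_i)\big)\ge\mathcal M_\beta(f)$.*

*(b) For every probability density $f_1$, we have $\min(f*f_1)\ge\mathcal M_\beta(f)-\beta^{-1}\log\langle f_1^2\rangle$.*

*Proof.* For independent uniform $g_i$, the expectation of $\langle\prod_ie^{-\beta f(\cdot-g_i)}\rangle$ is $\langle e^{-\beta f}\rangle^j$. Some choice is at most the expectation, which proves (a).

For (b), Jensen's inequality under the density $f_1$ gives, for every $x$,

$$\log\langle e^{-\beta f}\rangle\ge-\beta(f*f_1)(x)-\langle f_1\log f_1\rangle,\qquad\langle f_1\log f_1\rangle\le\log\langle f_1^2\rangle.\qquad∎$$

**Lemma 11.** *Let $\zeta$ be a finitely supported unimodal measure on $\mathbb Z$, and let $\mathcal U_w$ be the uniform law on $\{0,\dots,w-1\}$. Then $\zeta\ge\mathcal U_w*\zeta'$ for some nonnegative measure $\zeta'$ of mass at least $\zeta(\mathbb Z)-w\max\zeta$.*

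*Proof.* Each level set $\{\zeta>y\}$ is an interval. Tile it with blocks of length $w$, discarding fewer than $w$ points, and integrate over $0<y<\max\zeta$. ∎

### B.2 Proof of Proposition 4

**Step 1: parameters.** Put $s=t/M$. We treat two cases separately.

- *Case I, $s\ge M$.* Set $q=1$, $b=2\lceil s^{1/2}M^{-1/4}\rceil$ and $r=\lceil2\log_2M\rceil$. Choose distinct primes $b_1,\dots,b_r\in(b,2b]$. They exist for large $M$ because $b\ge M^{1/4}$.
- *Case II, $s<M$.* Set $q=\lceil Mt^{-1/10}\rceil$, $b=2\lceil t^{1/8}\rceil$ and $r=0$. Since $t<M^2$, we have $q\ge M^{4/5}$.

Let $t_0=qs$. In both cases $b$ is even, $b^8\ge t$, and $b=o(\sqrt{t_0})$. By the prime number theorem, choose a prime

$$p\sim\frac N{b^8\sqrt{t_0}\,b_1\cdots b_r}.\tag{11}$$

The logarithm of the denominator is $O((1+r)\log t)=o(\log N)$. Thus $p$ eventually exceeds every fixed power of $t$. The integer $Q=pb_1\cdots b_r$ is odd, and $N\sim Qb^8\sqrt{t_0}$.

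The dictionary has three parts.

- The *ladder* consists of $q$ copies of each vector $Qb^je_a$, for $0\le j\le8$ and $1\le a\le d$.
- There are $dr$ *correctors* in Case I and $2q$ in Case II.
- The remaining $M'\sim M$ entries form the *core*.

We specify core entries and correctors modulo $Q$, and represent them in $\{2,4,\dots,2Q\}^d$.

We claim that

$$d\log p\le M'h(s)+o(\Delta).\tag{12}$$

In Case I, $M-M'=d(r+9)$. The denominator in (11) has $r+9$ factors, each with logarithm $h(s)+O(\log M)$. The error in (12) is therefore $O(\log^2M)$, while $\Delta=M$. In Case II, use $p\le N$ and $(M-M')h(s)\le Ct^{-1/10}(\log t)\Delta$.

**Step 2: the core.** Make the core entries zero modulo each $b_i$, and independent and uniform in $H=\mathbb Z_p^d$. Let $f_0$ and $f_1$ be the densities on $H$ of the core walk after

$$\ell'=\lceil(1+\varepsilon/3)t\rceil\quad\text{and}\quad\ell''=\lceil\varepsilon t/3\rceil$$

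steps, respectively. Distinct points of $\mathbb Z^{M'}$ reachable in $O(t)$ steps are distinct modulo $p$. Their images in $H$ therefore coincide with probability $p^{-d}$.

Apply Lemma 8(b) in dimension $M'$ at time $M's$. By (12), it gives $\tilde P\le P_{\ell'}$ of mass $1-o(1)$ with $p^d\max\tilde P\to0$. The density $\tilde f$ of its image satisfies

$$\mathbb E\big\langle(\tilde f-\langle\tilde f\rangle)^2\big\rangle\le p^d\max\tilde P.$$

Hence $\mathbb E\langle|f_0-1|\rangle\to0$.

Lemma 7(b) gives $\max P_{\ell''}\le C^M(1+s)^{-M'/2}$, and (12) gives $p^d\le C^M(1+s)^{M'/2}$. Thus $\mathbb E\langle f_1^2\rangle\le1+p^d\max P_{\ell''}\le e^{CM}$. By Markov's inequality, we can fix a core with

$$\mathcal M_1(f_0)\ge1-o(1),\qquad\log\langle f_1^2\rangle\le CM.$$

**Step 3: the correctors.** In Case I, apply Lemma 10(a) $r$ times with $j=2$, starting from $f_0$ and $\beta=1$. Translate the resulting pairs to the form $\{0,g_i\}$. Let $\Xi=\sum_i\xi_ig_i$, where the $\xi_i$ are independent fair bits. By the Chinese remainder theorem, define correctors $w_{i,a}$, for $i\le r$ and $a\le d$, through

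$$2w_{i,a}\equiv\mathbf 1\{i'=i\}\,e_a\pmod{b_{i'}}\quad(i'\le r),\qquad2b_iw_{i,a}\equiv\mathbf 1\{a=1\}\,g_i\pmod p.$$

In Case II, apply Lemma 10(a) twice with $j=q$. The two resulting lists are the correctors. Let $\Xi$ be the sum of one uniform draw from each list.

The final value of $\beta$ is $2^r$ or $q^2$, so $M/\beta\to0$. Lemma 10(b) now gives

$$\Pr\{\text{sum of }\ell'+\ell''\text{ core steps}+\Xi=y\}\ge(1-o(1))p^{-d}\quad\text{for every }y\in H.\tag{13}$$

Adding an independent variable preserves such a bound.

**Step 4: residues modulo $Q$.** Let $u=\ell/t$. Sort the $\ell$ steps into classes: the core, each of the $9d$ ladder vectors, and each corrector in Case I or each combination of list and sign in Case II.

Call the class sizes *good* if every non-core size is within $t_0^{3/4}$ of its mean, which is $ut_0$ or $ut_0/2$. By Chebyshev's inequality, this fails with probability $O((1+r)t_0^{-1/2})=o(1)$.

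Condition on good sizes. The classes now contribute independently, and the core has $\ell-o(t)\ge\ell'+\ell''$ steps. A class of $k$ steps $\pm w$ contributes $(2\operatorname{Bin}(k,\frac12)-k)w$.

Let $Y$ be the total contribution of the core and correctors. Then $Y\in2\mathbb Z^d$ and $\|Y\|_\infty\le2Q\ell=o(N)$. We claim that

$$\Pr\{Y\equiv y\bmod Q\}\ge(1-o(1))Q^{-d}\quad\text{for every }y.\tag{14}$$

In Case II, $Q=p$ and each list supplies a positive step, so (14) follows from (13).

In Case I, apply Lemma 11 with $w=2b_i$ to the binomial variable of $w_{i,a}$. The total discarded mass is $O(rb/\sqrt s)=o(1)$. Write the uniform part as $U_{i,a}+b_i\xi_{i,a}$, where $U_{i,a}$ is uniform on $\{0,\dots,b_i-1\}$ and $\xi_{i,a}$ is an independent fair bit. Condition on the remainders supplied by the lemma. Exactly one choice of the $U_{i,a}$ gives the required residue modulo $b_1\cdots b_r$, whatever the bits and core steps are. Given that choice, (13) supplies the residue modulo $p$. This proves (14).

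**Step 5: transfer to the lattice.** Let $\chi\in\mathbb Z^d$ list the sizes of the classes $Qe_1,\dots,Qe_d$. The contribution $Y'$ of the ladder vectors with $j\le7$ lies in $Q(\chi+2\mathbb Z^d)$.

Restrict each of their binomial variables to within $\sqrt{bt_0}$ of its mean, and then apply Lemma 11 with $w=b$. The discarded mass is $O(1/b+b/\sqrt{t_0})=o(1)$. On the retained part,

$$|Y'|\le CQb^7\sqrt{bt_0}=o(N).$$

The eight uniform base-$b$ digits along each axis make the retained part of $Y'$ uniform on $Q(\chi+2\mathbb Z^d)$ modulo $D=2Qb^8$. Combine this with (14). Every class modulo $D$ that is congruent to $\chi$ modulo $2$ receives mass at least $(1-o(1))(2/D)^d$ from values of $Y+Y'$ of size $o(N)$.

The contribution $Y''$ of the vectors with $j=8$ lies in a coset of $D\mathbb Z^d$ inside $2\mathbb Z^d$. Its coordinates are independent scaled binomials of variance $(1+o(1))uN^2$. By the de Moivre–Laplace theorem,

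$$\Pr\{Y''=z\}=(1+o(1))(D/N)^d\phi_u(z/N)$$

on that coset, uniformly for $|z|\le(K+1)N$. If $m\equiv\chi\pmod2$, it follows that

$$\Pr\{Y+Y'+Y''=m\}\ge(1-o(1))\,2^dN^{-d}\phi_u(m/N).$$

It remains to remove the conditioning. For nonempty $I\subset\{1,\dots,d\}$,

$$\mathbb E(-1)^{\sum_{a\in I}\chi_a}=(1-2|I|q/M)^\ell\to0.$$

Thus the sizes are good and $\chi\equiv m\pmod 2$ with probability $2^{-d}+o(1)$. ∎

## Appendix C Closed form, optimality, and learning

### C.1 Proof of Theorem 2

Take $F$ from (10), and write $\lambda_m^+=\sum_{\ell>\tau}a_\ell\mu_B^{*\ell}(m)$. For every dictionary,

$$\sum_m\lambda_m^+=R_\tau,\qquad\sum_{m\notin BF}(\lambda_m-\lambda_m^+)=o(R_\tau).\tag{15}$$

Assumption 1 gives the weak convergence

$$\sum_{\ell>\tau}\frac{a_\ell}{R_\tau}\,\delta_{\ell/\tau}\ \Longrightarrow\ \alpha u^{-1-\alpha}\mathbf 1\{u\ge1\}\,du.\tag{16}$$

The corresponding mixtures of the $\phi_u$ converge to $\Phi$ locally uniformly and in $L^1$.

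**Part (b).** By (8), Proposition 4 applies with $t=\tau$. Sum its bound with weights $a_\ell$, letting $\varepsilon\to0$ and the upper limit on $\ell/\tau$ tend to infinity slowly. This gives $\lambda_m^+\ge(1-o(1))\bar\lambda_m$ for $|m|\le KN$, for every fixed $K$.

Both sequences have total mass $(1+o(1))R_\tau$. For large $K$, all but an arbitrarily small fraction of $\bar\lambda$ lies in this ball. Hence $\|\lambda^+-\bar\lambda\|_1=o(R_\tau)$, and (15) gives (5).

**Part (a).** By (15) and (16), it suffices to prove that

$$\mathbb E\|\mu_B^{*\ell}-\bar f\|_1\to0,\qquad\bar f(m)=N^{-d}\phi_u(m/N),\tag{17}$$

along every sequence with $\ell/\tau\to u\in(1,\infty)$. Note that $M,\ell=N^{o(1)}$ and $\sigma=N^{1-o(1)}$.

A rounded normal variable is within $O(1/\sigma)$ in total variation of the discrete Gaussian, whose weights are proportional to $e^{-z^2/(2\sigma^2)}$. Since $M/\sigma\to0$, we may use either law for bounded functions of $B$. We use the discrete Gaussian unless stated otherwise.

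*Collision probabilities.* Let $z\in\mathbb Z^M$ be primitive, with $|z|\le2\ell$. The lattice $z^\perp\cap\mathbb Z^M$ has covolume $|z|$. Its dual is the projection of $\mathbb Z^M$ onto $z^\perp$, which lies in $|z|^{-2}\mathbb Z^M$. By Poisson summation, a row of $B$ is orthogonal to $z$ with probability at most

$$\frac1{\sqrt{2\pi}\,\sigma|z|}\Big(\sum_{k\in\mathbb Z}e^{-2\pi^2\sigma^2k^2/|z|^4}\Big)^M=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma|z|}.$$

Therefore, uniformly over all nonzero $z$ with $|z|\le2\ell$,

$$N^d\Pr\{Bz=0\}\le(1+o(1))(4\pi u)^{-d/2}\Big(\frac{\gcd(z)\sqrt{2\ell}}{|z|}\Big)^d.\tag{18}$$

*Averaging over the walk.* Let $V=S_{2\ell}$. We show that the last factor in (18), evaluated at $V$ on the event $V\ne0$, has expectation tending to one.

Let $s'=2\ell/M$, let $X$ have law $\eta_{s'}$, and let $Z$ be standard normal. For $x\ge1$,

$$\mathbb Ee^{-X^2/x}=\mathbb E\exp\{-s'(1-\cos(Z\sqrt{2/x}))\}\le1-c\min(1,s'/x),$$

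as one sees from the event $1\le|Z|\le2$. The left side is also at most $C\sqrt{x/s'}$. Together these bounds show that it is at most $(1+s'/x)^{-c}$.

Let $I$ be a set of coordinates with $|I|\asymp M$ and $|I|\le2M/3$. By Lemma 7(a), for each fixed $j$ and large $M$,

$$\Pr\{|V_I|^2\le x\}\le C(1+s'/x)^{-c|I|}\le C_j(x/\ell)^j\qquad(x\ge1).\tag{19}$$

Thus every moment of $\sqrt{2\ell}/|V|$ on $\{V\ne0\}$ stays bounded. This ratio tends to one in probability, because $\mathbb E|S_k|^2=k$ and $\operatorname{Var}|S_k|^2=2k(k-1)/M$.

Next fix $J$, and split half of the coordinates into $J$ nearly equal groups. By (19), the probability that $V$ vanishes on some group decays faster than every power of $\ell$. This event is negligible because $\gcd(V)\le2\ell$.

By monotonicity of $\eta_{s'}$, the variable $X$ conditioned to be nonzero is divisible by $g$ with probability at most $1/g$. By Lemma 7(a), the probability that $g$ divides $V$ and no group vanishes is therefore at most $Cg^{-J}$, with $C$ absolute. Hence

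$$\limsup\mathbb E\big[\gcd(V)^{2d};\,V\ne0,\ \gcd(V)>1\big]\le C\sum_{g\ge2}g^{2d-J}.$$

Letting $J\to\infty$ and applying Cauchy–Schwarz proves the claim.

*Second moment.* Take $\tilde P$ from Lemma 8(b) with $t=\tau$, and let $f$ be its image under $B$. Since $N^d\max\tilde P\to0$, the preceding estimates give

$$N^d\,\mathbb E\|f\|_2^2\le(4\pi u)^{-d/2}+o(1).$$

Under the rounded law, $BS_\ell$ equals $\sigma|S_\ell|$ times a standard normal vector, up to an error $O(\ell)$. Therefore

$$N^d\,\mathbb E\sum_mf(m)\bar f(m)=\mathbb E\phi_u(BS_\ell/N)+o(1)\to(4\pi u)^{-d/2}.$$

The Riemann sum $N^d\|\bar f\|_2^2$ has the same limit. Thus $N^d\,\mathbb E\|f-\bar f\|_2^2\to0$. Cauchy–Schwarz gives $\ell^1$ convergence on each ball $|m|\le KN$. Both total masses tend to one, so letting $K\to\infty$ proves (17). ∎

### C.2 Proof of Theorem 3

**Part (a).** The band contains $\asymp N^d$ modes. The upper bounds follow from (4) and the stability of $\tau$ noted in Appendix A.1. Every grid mode has a representative of norm at most $\sqrt d\,N$, and $\lambda_m^{[N]}\ge\lambda_m$. It therefore suffices to prove the lower bound for bands.

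Suppose that $n\Lambda_{\rm band}/R_\tau\to0$ along a sequence. After passing to a subsequence, one of four cases holds. Each gives a contradiction.

*(i) $N$ is bounded, say by $N_0$.* Use $e_1,\dots,e_d,2e_1$ with multiplicities as equal as possible. This walk has closed paths of lengths two and three. At each order $\ell\ge dN_0+2$, it reaches every band mode with probability at least $(4d+4)^{-\ell}$. Some such order has $a_\ell>0$, so $\Lambda_{\rm band}\ge c$.

*(ii) $M$ is constant and $N\to\infty$.* Let $x$ be the least even integer with $x^M\ge N$. Put $b=x^d$ and $D=x^{M-d}$, so that $D^d=b^{M-d}$. The kernel of the homomorphism

$$\psi(m)=\sum_am_aD^{a-1}\bmod D^d$$

has basis $z_a=De_a-e_{a+1}$ for $a<d$, together with $z_d=De_d$. For $0\le j<M-d$, choose $w_j\in\{0,\dots,D-1\}^d$ with $\psi(w_j)=b^j$. Let $B$ list the $w_j$ and then the $z_a$.

Let $\|m\|_\infty\le bD=x^M$, and expand $\psi(m)$ in base $b$. Subtracting the corresponding combination of the $w_j$ leaves a kernel element of size $O(bD)$. Its coordinates in the basis $(z_a)$ are $O(b)$. Thus $m=Bk$ with $|k|=O(b)$.

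In particular, $z_d/2=Bk'$ with $|k'|=O(b)$. The vector $2k'-e_M$ lies in $\ker B$ and has odd coordinate sum. So every band mode has preimages of size $O(b)$ of both parities. The local central limit theorem on $\mathbb Z^M$ gives

$$\lambda_m\ge cb^{-M}(R_{b^2}-R_{2b^2})\ge c'R_\tau/n,$$

since $b^M\asymp n$ and $b^2\asymp\tau$.

*(iii) $M\wedge\tau\to\infty$.* Theorem 2(b) gives $\Lambda_{\rm band}\ge(\Phi(e_1)-o(1))R_\tau/n$.

*(iv) $M,N\to\infty$ and $\tau$ is bounded.* Here $n\Lambda_{\rm band}\to0$. Choose $t\to\infty$ so slowly that $t\le\log N$ and $n\Lambda_{\rm band}=o(R_t)$. Proposition 4, summed over $2t<\ell\le3t$, gives $n\Lambda_{\rm band}\ge cR_t$.

**Part (b).** Theorem 1 gives the upper bound. For the lower bound, fix $\varepsilon$ and put $t=(1+\varepsilon)\tau$ and $N'=N(M\wedge\log n)$. By (7) and (8), Proposition 4 applies to $t$ and $N'$.

At $\ell_*=\lceil(1+\varepsilon)t\rceil$, sum its bound over the points of $m+N\mathbb Z^d$ of norm at most $KN'$. This is a Riemann sum with mesh $N/N'\to0$. Letting $K\to\infty$ gives

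$$\min_m\Pr\{BS_{\ell_*}\equiv m\bmod N\}\ge(1-o(1))/n.$$

Further steps preserve this bound. Hence $\min_m\lambda_m^{[N]}\ge(1-o(1))R_{\ell_*}/n$. Now let $\varepsilon\to0$.

**Part (c).** The maximum defining $\gamma$ exists because $\Phi(x)=O(|x|^{-d-2\alpha})$. Let $y$ attain it. Theorem 2(b) at scale $N/y$ gives the lower bound, since this rescaling changes $\tau$ by a factor $1+o(1)$.

For the upper bound, we may assume that $\Sigma_B=M^{-1}\sum_j\omega_j\omega_j^{\mathsf T}$ is invertible. Otherwise some $\lambda_{e_a}$ vanishes. The normalized steps $\pm\Sigma_B^{-1/2}\omega_j$ are isotropic and have norm at most $\sqrt M$.

For independent copies of a centered isotropic vector $\xi$, the multivariate Berry–Esseen theorem [15] bounds the Gaussian approximation error on convex sets by $C_d\,\mathbb E|\xi|^3/\sqrt\ell$. For $\ell>\tau$ this is $O(\sqrt{M/\tau})$, which tends to zero by (2). Put $\Sigma=\tau\Sigma_B/N^2$. By (16), uniformly over $B$ and over balls $E$,

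$$R_\tau^{-1}\sum_{m\in NE}\lambda_m^+=\int_E(\det\Sigma)^{-1/2}\Phi(\Sigma^{-1/2}x)\,dx+o(1).$$

Let $\varsigma^2$ be the least eigenvalue of $\Sigma$, with unit eigenvector $w$. Fix $\delta\in(0,1/2)$, and let $E$ have center $(1-\delta)w$ and radius $\delta$. On $E$, the integrand is at most

$$\varsigma^{-d}\,\Phi\big((1-2\delta)e_1/\varsigma\big)\le(1-2\delta)^{-d}\gamma.$$

The ball $NE$ lies in the band and contains $(\operatorname{vol}E+o(1))n$ modes outside $BF$. Averaging over them and using (15) gives

$$\min_{|m|\le N}\lambda_m\le\big((1-2\delta)^{-d}\gamma+o(1)\big)R_\tau/n.$$

Let $\delta\to0$. ∎

### C.3 ReLU constants and training times

*Proof of Corollary 5.* The functions $\kappa_0$ and $\kappa_1$ have nonnegative power-series coefficients summing to one. Hence $\Theta_L$ has nonnegative summable coefficients. As $y\downarrow0$, we have $G_j(1-y)=1-y+o(y)$ and $\kappa_0(1-y)=1-\sqrt{2y}/\pi+o(\sqrt y)$. Induction gives the known expansion [6]

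$$\Theta_L(1-y)=L+1-\frac{L(L+1)}{2\pi}\sqrt{2y}+o(\sqrt y).$$

Karamata's theorem [16, XIII.5] states that a nonnegative monotone sequence with $\sum_\ell R_\ell u^\ell\sim C(1-u)^{-1/2}$ satisfies $R_\ell\sim C(\pi\ell)^{-1/2}$. Applying it to $\sum_\ell R_\ell u^\ell=(\Psi(1)-\Psi(u))/(1-u)$ yields $c_\Psi$.

The grid formula follows from Theorem 3(b) and $\tau\sim Mn^{2/M}/(2\pi e)$. For $d=1$ and $\alpha=1/2$, the substitution $u\mapsto1/u$ gives

$$\Phi(x)=\frac{1-e^{-x^2/2}}{\sqrt{2\pi}\,x^2},$$

which proves (6). ∎

*Proof of Corollary 6.* We have $\mathcal T_\delta(B)=\log(1/\delta)/\lambda_{(n)}$, so the claims about $\mathcal T_\delta$ follow from Theorems 1 and 3. Theorem 3(b) also gives the upper bound on $\inf_BE_{\mathsf t}$. For the lower bound, (9), (10) and Jensen's inequality give

$$E_{\mathsf t}(B)\ge\frac{n-|F|}{n}\exp\Big(-\frac{2\mathsf t\,\nu(F^c)}{n-|F|}\Big)\ge e^{-2\mathsf tR_\tau/n}-o(1).\qquad∎$$
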